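\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{The vector fields that are steepest descent directions
  for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We ask which vector fields are multiobjective steepest descent
  directions of objectives with Lipschitz gradients. Svaiter proved
  that such a field is H\"older continuous with exponent $1/2$ and has
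  a Lipschitz norm. We prove a converse. On a compact set, a field
  without zeros is a uniform limit of such directions, with a common
  Lipschitz constant for the gradients, if and only if it has these
  two properties and no trapped trajectory. Limits with zeros are
  characterized as well. A smooth gradient related field on a compact
  subset of $\R^n$ needs no limit: it is exactly the steepest descent
  direction of $n+4$ objectives. If it has no zeros, $n+1$ objectives
  suffice, and this number is optimal for every $n\ge2$.
\end{abstract}

\section{Introduction}

In multiobjective optimization (MO) one looks for points at which no
objective can be improved without worsening another. The steepest
descent method approaches such points along a direction that decreases
all the objectives at once, namely the negative of the shortest convex
combination of their gradients. This direction is due to
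Mukai~\cite{Mukai} and to Fliege and Svaiter~\cite{FS}. With one
objective, the vector fields obtained in this way are the gradient
fields. With several objectives no description of them seems to be
known.

What is known are necessary conditions. Svaiter~\cite{Svaiter} proved
that if the gradients are Lipschitz continuous, then the direction is
locally H\"older continuous with exponent $1/2$, that this exponent is
optimal, and that the norm of the direction is Lipschitz continuous.
The direction itself is locally Lipschitz continuous where the
gradients are affinely independent~\cite{HC}. For related results on
general parametric programs see~\cite{Robinson,MAC}.

The closest work in the opposite direction is that of Gebken and
Peitz~\cite{GP}, who construct objectives from prescribed Pareto
critical points and multipliers, and so prescribe zeros of the field.
B\'arta, Chill and Fa\v{s}angov\'a~\cite{BCF} and Brooks and
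Maas~\cite{BM} represent a given field as the gradient of a single
function by changing the metric. Here the metric is Euclidean and the
whole field is prescribed. The question is analogous to that of
characterizing aggregate excess demand in economics~\cite{Debreu,CE}.

In Section~\ref{sec:converse} we show that Svaiter's two estimates,
together with a condition on Lyapunov functions, characterize the
limits of MO steepest descent directions. Away from zeros the last
condition holds locally for every continuous field. Hence, up to
constants, no other local restriction holds there uniformly in the
number of objectives. In Section~\ref{sec:smooth} we show that every
smooth gradient related direction of scalar optimization is exactly an
MO steepest descent direction. We determine how many objectives this
takes, exactly for fields without zeros and to within three in general.

\section{Basic Definitions and Results}

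Throughout, $W\subset\R^n$ is nonempty and compact, and $C^{1,1}$ is
the class of functions $\R^n\to\R$ with Lipschitz gradient. A
\emph{problem} is a finite family $f=(f_1,\dots,f_m)$ in $C^{1,1}$. It
is an \emph{$L$-problem} if all the gradients are $L$-Lipschitz.

\begin{definition}[\cite{Mukai,FS}]
  The steepest descent direction of differentiable objectives
  $f=(f_1,\dots,f_m)$ at $x$ is
  \[
    \Lambda f(x)=\argmin_{v\in\R^n}\;\max_i\,\inner{\nabla f_i(x)}{v}
    +\frac12\norm v^2 .
  \]
\end{definition}

The vector $-\Lambda f(x)$ is the projection of the origin onto the
convex hull of the gradients~\cite[Corollary 2.3]{Svaiter}. The
variational inequality for this projection gives the following test.

\begin{lemma}\label{lm:test}
  $\Lambda f(x)=v$ if and only if
  \begin{equation}\label{eq:test}
    \inner{\nabla f_i(x)}{v}\le-\norm v^2,\qquad i=1,\dots,m,
  \end{equation}
  and $-v$ is a convex combination of the gradients of the
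  \emph{active} objectives, those for which equality holds
  in~\eqref{eq:test}.
\end{lemma}

\begin{theorem}[{Svaiter \cite[Theorem 3.1 and its proof]{Svaiter}}]
  \label{th:sv}
  If $f$ is an $L$-problem, then $v=\Lambda f$ satisfies, with $C=L$
  and for all $y,z$,
  \begin{description}
  \item[C1] $\bigl|\norm{v(y)}-\norm{v(z)}\bigr|\le C\norm{y-z}$;
  \item[C2] $\norm{v(y)-v(z)}^2\le C\norm{y-z}\,(\norm{v(y)}+\norm{v(z)})$.
  \end{description}
\end{theorem}

\begin{definition}
  A \emph{Lyapunov function} for $v:W\to\R^n$ is a function
  $g\in C^{1,1}$ with $\inner{\nabla g}{v}\le-\norm v^2$ on $W$. The
  field $v$ is \emph{gradient related} if it has a Lyapunov function
  with $\norm{\nabla g}\le C\norm v$ on $W$ for some $C$.
\end{definition}

By~\eqref{eq:test}, each objective of a problem $f$ is a Lyapunov
function for $\Lambda f$. Up to a scaling of $g$, being gradient
related is the usual pair of conditions
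$\inner{\nabla g}{v}\le-c_1\norm{\nabla g}^2$ and
$\norm v\le c_2\norm{\nabla g}$ of line search methods.

A \emph{trapped trajectory} is a solution $x:[0,\infty)\to W$ of
$\dot x=v(x)$. The next lemma is a converse Lyapunov theorem of a
classical kind (see~\cite{Sullivan}). We include a proof because $v$
is only continuous.

\begin{lemma}\label{lm:lyap}
  A continuous field $v:W\to\R^n$ without zeros has a Lyapunov
  function if and only if it has no trapped trajectory. In this case
  it has one of class $C^\infty$.
\end{lemma}

\begin{proof}
  Along a trapped trajectory a Lyapunov function would tend to
  $-\infty$, which is impossible. Suppose there is no such trajectory.
  Extend $v$ to a bounded continuous field on $\R^n$ and define, for
  Lipschitz curves $\gamma:[0,T]\to\R^n$,
  \[
    J(\gamma)=\int_0^T\bigl(\norm{\dot\gamma-v(\gamma)}
    +\dist(\gamma,W)\bigr)\dd t .
  \]
  There are $T_0,\varepsilon>0$ such that $J(\gamma)\ge\varepsilon$
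  whenever $T=T_0$. Otherwise there would be curves $\gamma_k$ on
  $[0,k]$ with $J(\gamma_k)\le1/k$. Their initial points are bounded,
  and they are within $1/k$ of the equi-Lipschitz curves
  $\gamma_k(0)+\int_0^tv(\gamma_k)$. So a subsequence would converge
  locally uniformly to a trapped trajectory.

  Let $K=T_0/\varepsilon$ and
  $h(x)=\sup\{T-KJ(\gamma):T\ge0,\ \gamma(0)=x\}$. Cutting curves into
  pieces of duration $T_0$ shows that $0\le h\le T_0$. Considering
  curves that begin with a segment we get
  \[
    h(x)\ge h(x+t\xi)+t-K\int_0^t\bigl(\norm{\xi-v(x+s\xi)}
    +\dist(x+s\xi,W)\bigr)\dd s .
  \]
  Let $t\to0^+$. With $\xi=(y-x)/t$ we find that $h$ is $K$-Lipschitz.
  With $\xi=v(x)$ we find that
  $\inner{\nabla h}{v}\le-1+K\dist(\cdot,W)$ almost everywhere. A fine
  enough mollification $\tilde h$ of $h$ therefore has
  $\inner{\nabla\tilde h}{v}\le-1/2$ on $W$, and a multiple of
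  $\tilde h$ is a Lyapunov function.
\end{proof}

\section{A converse to the H\"older continuity of the MO steepest
  descent direction}\label{sec:converse}

The estimates C1 and C2 do not involve the number of objectives, and
they pass to limits. A converse must therefore concern the following
class. We call $v:W\to\R^n$ \emph{attainable} if, for some $L$, it is
the uniform limit on $W$ of steepest descent directions of
$L$-problems.

\begin{theorem}\label{th:converse}
  For $v:W\to\R^n$ the following are equivalent.
  \begin{enumerate}
  \item $v$ is attainable.
  \item There is $L$ such that, for every finite $S\subseteq W$, some
    $L$-problem has $\Lambda f=v$ on $S$.
  \item There is $C$ such that C1 and C2 hold on $W$ and
    \begin{description}
    \item[C3] for each $y\in W$, $v$ has a Lyapunov function $g_y$
      with $C$-Lipschitz gradient and
      $\norm{\nabla g_y(y)}\le C\norm{v(y)}$.
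    \end{description}
  \end{enumerate}
  Given $L$ one can take $C=L$. Given $C$ one can take an $L$ that
  depends only on $C$, and not on $n$ or $W$.
\end{theorem}

\begin{proof}
  Assume item 2. Taking sets with two points we see that $v$ satisfies
  C1 and C2. Let $f^k$ be an $L$-problem with $\Lambda f^k=v$ on a
  finite $1/k$-net of $W$. By C1 and C2 for both fields,
  $\norm{\Lambda f^k-v}=O(k^{-1/2})$ on $W$. This gives item 1.

  Assume item 1, with $\Lambda f^k\to v$. Theorem~\ref{th:sv} gives C1
  and C2. For $y\in W$, some convex combination $g^k$ of the functions
  $f^k_i-f^k_i(y)$ has $\nabla g^k(y)=-\Lambda f^k(y)$. It is a
  Lyapunov function for $\Lambda f^k$ with $L$-Lipschitz gradient. By
  the Arzel\`a--Ascoli theorem a subsequence converges, locally in
  $C^1$, to a Lyapunov function $g_y$ for $v$ with
  $\nabla g_y(y)=-v(y)$. This gives item 3 with $C=L$, where we assume
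  without loss of generality, here and below, that $L,C\ge1$.

  Assume item 3. We will construct, for each $y\in W$, a Lyapunov
  function $h_y$ such that
  \begin{equation}\label{eq:hy}
    \nabla h_y(y)=-v(y),\qquad \nabla h_y\text{ is $L$-Lipschitz},
  \end{equation}
  with $L$ depending only on $C$. Item 2 then follows from
  Lemma~\ref{lm:test} applied to $f=(h_y)_{y\in S}$.

  If $v(y)=0$, take $h_y=g_y$. Otherwise let $d=\norm{v(y)}$ and
  \[
    W'=\frac{W-y}{d},\qquad u(z)=-\frac{v(y+dz)}{d},\qquad
    g(z)=\frac{g_y(y+dz)-g_y(y)}{d^2}.
  \]
  Then $u$ satisfies C1 and C2 on $W'$ with the same $C$, the gradient
  of $g$ is $C$-Lipschitz, and $\inner{\nabla g}{u}\ge\norm u^2$ on
  $W'$. The vector $e=u(0)$ has norm one, and $p=\nabla g(0)$
  satisfies $1\le\inner pe\le\norm p\le C$. In the rest of the proof
  all constants, including those in $O(\cdot)$, depend only on $C$.

  We will join the linear function $\inner ez$ to a multiple of $g$,
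  using a norm in which $e$ is orthogonal to $p^\perp$. Define
  \[
    \ell(z)=\frac{\inner pz}{\inner pe},\qquad
    N(z)=\bigl(\ell(z)^2+\norm{z-\ell(z)e}^2\bigr)^{1/2}.
  \]
  This is a Euclidean norm with
  $\norm z/\sqrt2\le N(z)\le(2C+1)\norm z$. For $z\ne0$ we have
  $\nabla N=O(1)$, $D^2N=O(1/N)$ and, since $\ell(e)=1$,
  $\inner{\nabla N}{e}=\ell/N$. At points of $W'$ with $0<N\le1$,
  \[
    \norm u=1+O(N),\qquad \norm{u-e}=O(N^{1/2}),\qquad
    g=\inner pz+O(N^2).
  \]
  Since $\inner pz\ell(z)\ge0$, it follows that at these points
  \begin{gather}
    \inner eu-\norm u^2=\tfrac12\bigl(1-\norm u^2-\norm{u-e}^2\bigr)=O(N),
    \label{eq:defect}\\
    g\,\inner{\nabla N}{u}=\frac{\inner pz\,\ell}{N}+O(N^{3/2})
    \ge-c_1N^{3/2}.\label{eq:sign}
  \end{gather}
  Fix $r\in(0,1]$ such that $2c_1\sqrt r\le1/4$ and $\norm u^2\ge1/2$
  where $N\le r$. Let $\eta=1-\max\{0,1-N/r\}^2$. For $0<N<r$ we have
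  $N/r\le\eta\le2N/r$ and $\nabla\eta=(2/r)(1-N/r)\nabla N$. Hence, at
  such points of $W'$, \eqref{eq:sign} and \eqref{eq:defect} give
  \begin{gather*}
    \inner{\nabla(\eta g)}{u}\ge\frac N{2r}-\frac{2c_1}{r}N^{3/2}
    \ge\frac N{4r},\\
    \bigl\langle\nabla\bigl((1-\eta)\inner ez\bigr),u\bigr\rangle
    =\inner eu+O(N)\ge\norm u^2-c_2N.
  \end{gather*}
  With $K=\max\{1,4rc_2\}$ define
  \[
    h(z)=(1-\eta(z))\inner ez+K\eta(z)g(z).
  \]
  Then $\nabla h(0)=e$, and $\nabla h=K\nabla g$ where $N\ge r$.
  Together with the last two estimates this shows that
  $\inner{\nabla h}{u}\ge\norm u^2$ on all of $W'$.

  The gradient of $h$ is continuous. On $\{0<N<r\}$ we have
  $h=\inner ez+\eta k$, where $k=Kg-\inner ez=O(N)$, $\nabla k=O(1)$,
  $\nabla\eta=O(1)$ and $D^2\eta=O(1/N)$. So $\nabla h$ is locally
  Lipschitz with constant $O(1)$ there, as it is on $\{N>r\}$. A line
  has at most three points outside these two sets, so $\nabla h$ is
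  $O(1)$-Lipschitz on $\R^n$. Thus $h_y(x)=d^2h((x-y)/d)$ is a
  Lyapunov function satisfying~\eqref{eq:hy}.
\end{proof}

The proof also shows that an attainable field is exactly the steepest
descent direction of countably many objectives. If $y$ runs over a
countable dense subset of $W$, then $-v(x)$ is the shortest vector in
the closed convex hull of the $\nabla h_y(x)$, for every $x\in W$.

Gradient related fields satisfy C3. For fields without zeros the
characterization takes a simpler form.

\begin{corollary}\label{cr:converse}
  A field $v:W\to\R^n$ without zeros is attainable if and only if
  \begin{enumerate}
  \item $v$ is H\"older continuous with exponent $1/2$;
  \item $\norm v$ is Lipschitz continuous;
  \item $v$ has no trapped trajectory.
  \end{enumerate}
  If $n=2$ and $W$ is convex, the third condition can be omitted.
\end{corollary}

\begin{proof}
  In both directions $v$ is continuous, so $\norm v$ lies between
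  positive constants. Then C2 is equivalent to item 1, and C3 to the
  existence of one Lyapunov function, so Lemma~\ref{lm:lyap} applies.
  By Poincar\'e--Bendixson theory, a continuous field on $\R^2$ with a
  bounded forward trajectory has a zero~\cite[Chapter VII]{Hartman}.
  The last claim follows by applying this to $v$ composed with the
  projection onto $W$.
\end{proof}

For instance, $(\cos\vartheta,\sin\vartheta)$ is attainable on a disk
for every $1/2$-H\"older function $\vartheta$, even a nowhere
differentiable one. Strong convexity of the objectives places no
further local restriction on the normalized direction.

\begin{proposition}
  Let $\omega$ be a $1/2$-H\"older field of unit vectors near $x_0$.
  There are a closed ball $W$ centered at $x_0$ and an affine function
  $\lambda$, positive on $W$, such that items 1 and 2 of
  Theorem~\ref{th:converse} hold for $v=\lambda\omega$ with
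  $1$-strongly convex objectives.
\end{proposition}

\begin{proof}
  Let $u=-\omega$ and $e=u(x_0)$, and take $M\ge1$ with
  $\norm{u(x)-u(y)}^2\le M\norm{x-y}$. Put
  $\lambda(x)=1+7M\inner e{x-x_0}$ and choose $W$ on which
  $0<\lambda\le2$ and $\norm{u-e}\le1/11$. The function
  $\psi(z)=\norm z\inner ez$ has a $3$-Lipschitz gradient, with
  $\norm{\nabla\psi(z)}\le2\norm z$ and
  $\inner{\nabla\psi(z)}{e}\ge\norm z$. For $y\in W$ and $z=x-y$ let
  \[
    h_y(x)=\lambda(y)\inner{u(y)}{z}+\tfrac72M\norm z^2+2M\psi(z).
  \]
  This function is $M$-strongly convex and satisfies~\eqref{eq:hy}
  with $L=13M$. It is a Lyapunov function because, for $x\in W$,
  \[
    \inner{\nabla h_y(x)}{u(x)}\ge\bigl(\lambda(y)-M\norm z\bigr)
    +7M\inner ez+2M\norm z-11M\norm z\norm{u(x)-e}\ge\lambda(x).
  \]
  Now use $f=(h_y)_{y\in S}$ as before.
\end{proof}

\section{Smooth fields as MO steepest descent directions}
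\label{sec:smooth}

Our second main result is an exact representation in which the number
of objectives depends only on the dimension. It applies, for example,
to the Newton direction of a $C^\infty$ strongly convex function, and
to $v(x)=Ax$ whenever the eigenvalues of $A$ have negative real parts.

\begin{theorem}\label{th:smooth}
  Let $v$ be of class $C^\infty$ near $W$ and gradient related on $W$.
  \begin{enumerate}
  \item If $v$ has no zeros in $W$, then $v=\Lambda f$ on $W$ for a
    problem with $n+1$ objectives of class $C^\infty$.
  \item In any case, $v=\Lambda f$ on $W$ for a problem with $n+4$
    objectives.
  \end{enumerate}
\end{theorem}

For item 2 we use three classical results.
\begin{description}
\item[Hirsch \cite{Hirsch}.] The map $E\mapsto DE$ induces a bijection
  from the regular homotopy classes of immersions
  $\R^n/\Z^n\to\R^{n+1}$ to the homotopy classes of maps from
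  $\R^n/\Z^n$ into the injective $(n+1)\times n$ matrices.
\item[Gale \cite{Gale}.] There are $a_1,\dots,a_{n+4}\in\R^{n+1}$ such
  that, for each $w\ne0$, $\inner{a_i}{w}>0$ for at least two indices
  $i$.
\item[Whitney {\cite[Chapter VI]{Stein}}.] If $r:W\to\R$ and
  $p:W\to\R^n$ satisfy, uniformly in $y,z\in W$,
  $r(z)-r(y)-\inner{p(y)}{z-y}=O(\norm{z-y}^2)$ and
  $p(z)-p(y)=O(\norm{z-y})$, then some $\bar r\in C^{1,1}$ has
  $\bar r=r$ and $\nabla\bar r=p$ on $W$.
\end{description}
The idea is to start from Lyapunov functions whose gradients are
widely spread, and to concentrate the excess decrease of each one in
thin layers. The layers of different functions are disjoint, so at
most one objective is inactive at any point. Oscillating corrections
of this type are borrowed from convex integration~\cite{Gromov}. We
write $Xh=\inner{\nabla h}{X}$ for the derivative of $h$ along a
field $X$.

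\begin{proof}[Proof of item 1]
  By Lemma~\ref{lm:lyap}, $v$ has a $C^\infty$ Lyapunov function $g$.
  Let $X$ and $b$ be compactly supported, of class $C^\infty$, and
  equal near $W$ to $v/\inner{\nabla g}{v}$ and
  $-\norm v^2/\inner{\nabla g}{v}$, respectively. Let $\Phi_t$ be the
  flow of $X$, and define
  \[
    H(x)=\Phi_{-g(x)}(x),\qquad G(x)=\int_0^{g(x)}b(\Phi_{-t}(x))\dd t.
  \]
  On $W$ we have $Xg=1$. Hence $XG=b$ there, that is,
  $\inner{\nabla G}{v}=-\norm v^2$. Moreover,
  \[
    DH(x)\xi=(D\Phi_{-g(x)})(x)\bigl(\xi-\inner{\nabla g(x)}{\xi}X(x)\bigr),
  \]
  so $\ker DH=\R v$ on $W$. The vector $-v-\nabla G$ is orthogonal to
  $v$, and therefore equals $DH(x)^{T}c(x)$ for some $c(x)\in\R^n$.
  As $DH$ has constant rank on the compact set $W$, we can take $c$
  bounded. Let $s_0,\dots,s_n$ be the vertices of a simplex containing
  $c(W)$, and put $f_i=G+\inner{s_i}{H}$. On $W$ equality holds
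  in~\eqref{eq:test} for all $i$, and $-v$ is a convex combination of
  the $\nabla f_i$. So $\Lambda f=v$ on $W$. A cutoff away from $W$
  puts the $f_i$ in $C^{1,1}$.
\end{proof}

\begin{proof}[Proof of item 2]
  After a cutoff away from $W$ we may assume that $v$ is $C^\infty$
  and compactly supported in $\R^n$. Let $d=\norm v$, and let $g$ be a
  Lyapunov function with $\nabla g=O(d)$ on $W$. Denote by $U_\kappa$
  the union of the open balls $B(y,\kappa d(y))$ over $y\in W$ with
  $d(y)>0$. Since $v$ and $\nabla g$ are Lipschitz, we can fix
  $\kappa>0$ such that $d(y)/2\le d\le2d(y)$ on each
  $B(y,2\kappa d(y))$ and
  \[
    \inner{\nabla g}{v}\le-\tfrac34d^2,\qquad\nabla g=O(d)
    \qquad\text{on }U_{2\kappa}.
  \]
  Say that a $C^\infty$ map $\varphi$ on $U_{2\kappa}$ or $U_\kappa$
  has \emph{order} $s$ if $D^j\varphi=O(d^{s-j})$ for each $j\ge0$.
  Orders add under products, and differentiation lowers the order by
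  one. As $d$ is bounded, $v$ and $d$ have order $1$.

  \emph{Step 1: a smooth time function.}
  Let $\mu$ be an even mollifier and
  \[
    \tilde g(x)=\int g(x+\varepsilon d(x)z)\,\mu(z)\dd z .
  \]
  This operation preserves affine functions, so to estimate it at a
  point we may subtract from $g$ its tangent function at that point.
  This gives $\tilde g-g=O(\varepsilon^2d^2)$ and
  $\nabla\tilde g-\nabla g=O(\varepsilon d)$. Fix $\varepsilon$ such
  that $\inner{\nabla\tilde g}{v}\le-d^2/2$ on $U_{2\kappa}$.
  Differentiating the kernel
  $(\varepsilon d(x))^{-n}\mu\bigl((x'-x)/(\varepsilon d(x))\bigr)$,
  after the same subtraction, gives $D^j\tilde g=O(d^{2-j})$ for
  $j\ge2$. So $\nabla\tilde g$ has order $1$, and
  \[
    X=\frac{v}{\inner{\nabla\tilde g}{v}},\qquad
    b=-\frac{d^2}{\inner{\nabla\tilde g}{v}}
  \]
  have orders $-1$ and $0$. Note that $X\tilde g=1$, and that
  $\inner{\nabla h}{v}\le-d^2$ if and only if $Xh\ge b$, with the same
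  cases of equality.

  For $x\in U_\kappa$, the rescaled field $z\mapsto d(x)X(x+d(x)z)$
  and each of its derivatives are bounded on $B(0,\kappa/2)$,
  uniformly in $x$. Hence there is $t_0>0$ such that, for
  $x\in U_\kappa$ and $|t|\le t_0d(x)^2$, the flow $\Phi_t(x)$ of $X$
  exists in $U_{2\kappa}$ and
  \begin{equation}\label{eq:flow}
    \tfrac23d(x)\le d(\Phi_t(x))\le\tfrac32d(x),\qquad
    D^j\Phi_t(x)=O(d(x)^{1-j})\quad(j\ge1).
  \end{equation}

  \emph{Step 2: functions with widely spread gradients.}
  By Hirsch's theorem there is a $\Z^n$-periodic immersion
  $E:\R^n\to\R^{n+1}$ whose differential is null-homotopic on the
  torus. The differential of $z\mapsto E(2z)/4$ is then null-homotopic
  too. By the same theorem there is a $C^\infty$ family of periodic
  immersions $E_t$, $0\le t\le1$, equal to $E(2\,\cdot)/4$ for $t$
  near $0$ and to $E$ for $t$ near $1$. Define
  \[
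    \Psi(x)=4^kE_t(Mx/2^k)\quad\text{where }d(x)=2^{k-1+t},\ k\in\Z,\
    0\le t\le1 .
  \]
  The formulas for consecutive values of $k$ match, and $\Psi$ has
  order $2$. Moreover $D\Psi=2^k(M\,DE_t+O(1))$, with the $O(1)$
  independent of $M$. By compactness, the second largest of the
  numbers $\inner{a_i}{w}$ is at least $c\norm w$ for some $c>0$. So
  we can fix $M$ so large that the functions
  $\psi_i=\inner{a_i}{\Psi}$ satisfy, at every point of $U_{2\kappa}$
  and for every unit vector $\zeta$,
  \begin{equation}\label{eq:spread}
    \inner{\nabla\psi_i}{\zeta}\ge3d\quad\text{for at least two indices }i.
  \end{equation}
  The functions $X\psi_i$ have order $0$. Fix $K$ such that
  $q_i=K+X\psi_i-b\ge0$ for all $i$.

  \emph{Step 3: moving the excess $q_i$ into disjoint layers.}
  Choose $1$-periodic $C^\infty$ functions $\rho_i\ge0$ of mean one
  such that
  \begin{equation}\label{eq:disjoint}
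    \rho_i(\sigma)\,\rho_{i'}(4^j\sigma)=0\qquad
    (\sigma\in\R,\ i\ne i',\ 0\le j\le3).
  \end{equation}
  It suffices to concentrate them near points $\sigma_i\in\R/\Z$ with
  $4^j\sigma_i\ne\sigma_{i'}$. The functions
  $P_i(\sigma,s)=1-\int_{\sigma-s}^\sigma\rho_i$, $0\le s\le1$, are
  periodic in $\sigma$, take values in $[0,1]$, and satisfy
  \begin{equation}\label{eq:P}
    P_i(\sigma,0)=1,\qquad P_i(\sigma,1)=0,\qquad
    (\partial_\sigma+\partial_s)P_i=-\rho_i(\sigma).
  \end{equation}
  Take a $C^\infty$ function $\chi\ge0$ supported in $[1/2,2]$ with
  $\sum_{k\in\Z}\chi(s/2^k)=1$ for $s>0$. Then
  $q_{ik}=\chi(d/2^k)q_i$ has order $0$, uniformly in $k$. For
  $0<\delta\le t_0/16$ let $\tau_k=\delta4^k$. On
  $V_k=\{x\in U_\kappa:2^{k-2}<d(x)<2^{k+2}\}$ define
  \[
    w_{ik}(x)=-\tau_k\int_0^1P_i\bigl(\tilde g(x)/\tau_k,s\bigr)\,
    q_{ik}(\Phi_{-s\tau_k}(x))\dd s .
  \]
  By~\eqref{eq:flow}, $w_{ik}$ vanishes unless
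  $2^k/3\le d\le3\cdot2^k$, so it extends by zero to a $C^\infty$
  function on $U_\kappa$. The indices of the sets $V_k$ containing a
  given point differ by at most $3$. Hence $w_i=\sum_kw_{ik}$ has
  order $2$, with constants that depend on $\delta$.

  In a unit direction $\zeta\perp\nabla\tilde g(x)$ the factor $P_i$
  has zero derivative. So, by~\eqref{eq:flow},
  $\inner{\nabla w_i}{\zeta}=O(\delta d)$ with a constant independent
  of $\delta$. Fix $\delta$ such that
  \begin{equation}\label{eq:small}
    |\inner{\nabla w_i}{\zeta}|\le d\qquad
    \text{for all unit vectors }\zeta\perp\nabla\tilde g .
  \end{equation}
  Since $X\tilde g=1$ and
  $\tau_kX(q_{ik}\circ\Phi_{-s\tau_k})
  =-\partial_s(q_{ik}\circ\Phi_{-s\tau_k})$, integration by parts
  and~\eqref{eq:P} give, on $V_k$,
  \[
    Xw_{ik}=-q_{ik}+\rho_i(\tilde g/\tau_k)
    \int_0^1q_{ik}\circ\Phi_{-s\tau_k}\dd s .
  \]
  Therefore $F_i=K\tilde g+\psi_i+w_i$ satisfies
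  \[
    XF_i(x)=b(x)+\sum_{k:\,x\in V_k}\rho_i(\tilde g(x)/\tau_k)
    \int_0^1q_{ik}(\Phi_{-s\tau_k}(x))\dd s\ \ge\ b(x).
  \]
  So the $F_i$ satisfy~\eqref{eq:test} on $U_\kappa$.
  By~\eqref{eq:disjoint}, at each point all but at most one of them
  are active.

  \emph{Step 4: $\Lambda F=v$ on $U_\kappa$.}
  Suppose that at some point $-v$ is not in the convex hull of the
  active gradients. Then there is $\zeta$ with
  $\inner{\nabla F_i+v}{\zeta}<0$ for all active $i$. For these
  indices $\nabla F_i+v\perp v$. So we may add a multiple of $v$ to
  $\zeta$, and normalize, to make it a unit vector orthogonal to
  $\nabla\tilde g$. By~\eqref{eq:spread} and~\eqref{eq:small},
  \[
    \inner{\nabla F_i+v}{\zeta}\ge3d-d-d>0
  \]
  for two indices. One of them is active, a contradiction. By
  Lemma~\ref{lm:test}, $\Lambda F=v$ on $U_\kappa$.

  \emph{Step 5: extension across the zeros.}
  The function $r_i=F_i-Kg$ satisfies $r_i=O(d^2)$ and
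  $\nabla r_i=O(d)$. Its gradient is Lipschitz on the balls
  $B(y,\kappa d(y))$, with a constant independent of $y\in W$.
  Consider on $W$ the pair equal to $(r_i,\nabla r_i)$ where $d>0$ and
  to $(0,0)$ where $d=0$. If $\norm{z-y}<\kappa d(y)$, Whitney's
  conditions follow from Taylor's formula. Otherwise $d(y)$ and $d(z)$
  are $O(\norm{z-y})$, and the conditions follow by bounding each term
  separately. Let $\bar r_i\in C^{1,1}$ be the extension and
  $f_i=Kg+\bar r_i$. At points of $W$ where $d>0$ we have
  $\nabla f_i=\nabla F_i$. At the other points of $W$ we have
  $\nabla f_i=K\nabla g=0$. Hence $\Lambda f=v$ on $W$.
\end{proof}

\begin{corollary}
  Let $v$ be $C^\infty$ near $W$, and suppose that its zeros in $W$
  are interior points at which $Dv$ is invertible. Then $v=\Lambda f$
  on $W$ for some problem $f$ if and only if $v$ has a Lyapunov
  function.
\end{corollary}

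\begin{proof}
  Necessity is~\eqref{eq:test}. If $g$ is a Lyapunov function and
  $v(y)=0$, then $\inner{\nabla g(y)}{Dv(y)\xi}\le0$ for all $\xi$, so
  $\nabla g(y)=0$. Thus $\norm{\nabla g}\le C\norm v$ near each zero,
  and on all of $W$ by compactness. Now apply Theorem~\ref{th:smooth}.
\end{proof}

We end with three propositions on the sharpness of
Theorem~\ref{th:smooth}. The first shows that the number $n+1$ is
optimal. When zeros are allowed, it places the optimal number between
$n+1$ and $n+4$; we do not determine its exact value.

\begin{proposition}
  For each $n\ge2$ there is a linear gradient related field without
  zeros on $W=\{1\le\norm x\le3\}$ which is not, on $W$, the steepest
  descent direction of $n$ or fewer $C^1$ objectives.
\end{proposition}

\begin{proof}
  Let $A$ have eigenvalues $\mu_j=-2^j$ and eigenvectors
  $p_j=e_j+\varepsilon(1,\dots,1)$, where $e_1,\dots,e_n$ is the
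  canonical basis. Take $\varepsilon>0$ so small that $A+A^T$ is
  negative definite. Then $v(x)=Ax$ is gradient related, with $g$ a
  multiple of $\norm x^2$. Let
  $\beta(y,\xi)=\inner{Ay}{\xi}-\inner{y}{A\xi}$. For $y=\sum y_jp_j$
  and $\xi=\sum\xi_jp_j$,
  \begin{equation}\label{eq:beta}
    \beta(e^{tA}y,e^{tA}\xi)=\sum_{j<k}e^{(\mu_j+\mu_k)t}(\mu_j-\mu_k)
    \inner{p_j}{p_k}(y_j\xi_k-y_k\xi_j).
  \end{equation}
  The exponents are distinct and $\inner{p_j}{p_k}>0$. So this
  expression vanishes on an interval only if $y$ and $\xi$ are
  linearly dependent.

  Suppose that $\Lambda f=v$ on $W$, with $m\le n$ objectives of class
  $C^1$. Let $x$ be an interior point near which the set $I$ of active
  indices is constant. We claim that the differences
  $\nabla f_i(x)-\nabla f_j(x)$, $i,j\in I$, span a space of dimension
  at least $n-1$. Let $\xi$ be orthogonal to them, and write
  $x(t)=e^{tA}x$ and $\xi(t)=e^{tA}\xi$. For $i\in I$, $x'$ near $x$
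  and $t$ small,
  \[
    f_i(e^{tA}x')=f_i(x')-\int_0^t\norm{Ae^{sA}x'}^2\dd s .
  \]
  Differentiating at $x'=x$ in the direction $\xi$ we get
  \[
    \inner{\nabla f_i(x(t))}{\xi(t)}=\inner{\nabla f_i(x)}{\xi}
    -2\int_0^t\inner{Ax(s)}{A\xi(s)}\dd s .
  \]
  The right-hand side is the same for all $i\in I$. By
  Lemma~\ref{lm:test} it therefore equals $-\inner{Ax(t)}{\xi(t)}$.
  Differentiating this equality in $t$ gives $\beta(Ax(t),\xi(t))=0$.
  By~\eqref{eq:beta}, $\xi$ is a multiple of $Ax$, which proves the
  claim.

  Each objective is active on a closed set, so the active set is
  locally constant on a dense open subset of the interior of $W$. By
  the claim, $m=n$ and all objectives are active on that subset, hence
  on all of $W$. The claim now applies at every interior point and
  shows that $\nabla f_1-\nabla f_2$ does not vanish there. But at a
  maximizer of $f_1-f_2$ on the sphere $\norm x=2$, this vector is
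  parallel to $x$ and orthogonal to $Ax$. Since $\inner{x}{Ax}<0$, it
  vanishes, a contradiction.
\end{proof}

The objectives in item 2 cannot in general be taken of class $C^2$,
however many are used.

\begin{proposition}
  Suppose that the eigenvalues of $A$ have negative real parts, and
  that $\Lambda f(x)=Ax$ near the origin for finitely many $C^2$
  objectives. Then $A$ is symmetric.
\end{proposition}

\begin{proof}
  By~\eqref{eq:test}, $\inner{\nabla f_i(0)}{A\xi}\le0$ for all $\xi$,
  so $\nabla f_i(0)=0$. With $B_i=D^2f_i(0)$ we have
  $\nabla f_i(tx)/t\to B_ix$ as $t\to0^+$. Hence $-Ax$ is the shortest
  vector in the convex hull of the $B_ix$. For $x$ in a dense set, the
  only active indices for these vectors are those whose quadratic form
  $\inner{B_ix+Ax}{Ax}$ vanishes identically, that is, those with
  $B_iA+A^TB_i=-2A^TA$. This Lyapunov equation has a unique solution
  $B$. So $Ax=-Bx$ on a dense set, and $A=-B$ is symmetric.
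\end{proof}

Lastly, C3 cannot replace gradient relatedness in
Theorem~\ref{th:smooth}. In particular, the passage to the limit in
Theorem~\ref{th:converse} cannot be omitted, even for smooth fields.

\begin{proposition}
  There is a $C^\infty$ attainable field on $W=[0,1]^2$ which is not
  the steepest descent direction of finitely many $C^1$ objectives.
\end{proposition}

\begin{proof}
  Let $Z\subset W$ be the Sierpi\'nski carpet, and call the open
  squares removed in its construction holes. Summing bump functions
  with rapidly decreasing weights we get a $C^\infty$ field $v$ that
  vanishes on $Z$, is a negative multiple of $e_1$ in the holes of odd
  generation, and is a negative multiple of $e_2$ in the others. It is
  $C$-Lipschitz for some $C$, so C1 and C2 hold. With $z=x-y$ let
  \[
    g_y(x)=\norm{v(y)}(z_1+z_2)
    +C\bigl(z_1|z_1|+z_2|z_2|+(z_1+z_2)|z_1+z_2|\bigr).
  \]
  Both partial derivatives of $g_y$ are at least
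  $\norm{v(y)}+C\norm z\ge\norm{v(x)}$. So C3 holds with a larger
  constant, and $v$ is attainable.

  Suppose that $v=\Lambda f$ on $W$ with finitely many $C^1$
  objectives. Holes of both kinds accumulate at each $y\in Z$, so
  by~\eqref{eq:test} every $\nabla f_i(y)$ has nonnegative components.
  A convex combination of these gradients vanishes, hence so does one
  of them. By Baire's theorem some $\nabla f_i$ vanishes on a nonempty
  relatively open subset of $Z$, and therefore on the boundary of some
  hole $Q$. Then $f_i$ is constant on $\partial Q$. This is
  impossible, because by~\eqref{eq:test} one of its partial
  derivatives is positive throughout $Q$.
\end{proof}

\end{document}
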